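# Observational Equivalence of Latent Directed Information Graphs

Claude

*Autonomous unpublished manuscript*

**We determine when two directed information graphs with hidden processes generate the same stationary laws on their observed nodes. The graphs may have cycles and any number of hidden nodes, and no parametric form is assumed. Two graphs are equivalent if and only if they have the same maximal confounded sets and the same essential arrows with the same delays. This can be checked in polynomial time. The proof rests on a family of directed information inequalities, one for each observed node, which separates every pair of inequivalent graphs. The same criterion governs finite-horizon laws up to a bounded warm-up. For polytrees, we also find exactly what the initial transient adds.**

## 1 Introduction

A directed information graph records which processes of a stochastic system act on which others. If every process is observed and the joint law is positive and strictly causal, the law determines the graph (Quinn, Kiyavash, & Coleman, 2015). If some processes are hidden, different graphs can explain the same data, and this ambiguity limits every learning method.

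Etesami, Kiyavash, and Coleman (2016) found that time delays reveal hidden nodes even without a parametric model. They reconstructed minimal latent polytrees from the times at which pairs of processes first become dependent. Their method needs a tree, a condition called sibling resemblance, and records that begin with independent initial values. It leaves open what can be known about an arbitrary latent graph, and what survives when the record is stationary.

This article classifies all latent graphs by the stationary laws they can generate. Exactly two features matter:

- the maximal sets of observed nodes that share a hidden source;
- the delays of the influences among observed nodes, after removing those influences that the receiving node could compute for itself.

Conditional independence does not detect all of these features. We prove an entropy inequality for each observed node and show that these inequalities detect them. Without hidden nodes, they reduce to the vanishing of directed information that defines the graph.

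For polytrees, the classification shows that a hierarchy of hidden common causes is invisible in stationary data. We therefore also classify polytrees by their exact finite-horizon laws, against competitors of arbitrary shape.

Section 3 defines the models, and section 4 constructs the invariant. Section 5 gives the inequalities and section 6 the classification. Section 7 treats polytrees. The longer proofs are in the appendixes.

## 2 Related Work

The use of delays as nonparametric evidence of hidden structure comes from Etesami et al. (2016). For linear autoregressions, Salehkaleybar, Etesami, Kiyavash, and Zhang (2018) recover the lengths of latent paths under additional conditions.

Equivalence of general graphs of processes has mainly been studied through the independences they imply. This includes Granger-causal path diagrams (Eichler, 2007), local independence graphs (Mogensen & Hansen, 2020), ancestral graphs of time series (Gerhardus, 2024), and graphs on path spaces (Kempf, Kilbertus, & Manten, 2026). Deciding Markov equivalence of marginalized local independence graphs is coNP-complete (Mogensen, 2023). We compare the full sets of observed laws.

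For random variables, the corresponding problem was formulated by Evans (2016), who represents hidden variables by their maximal sets of observed children. Ansanelli, Wolfe, and Spekkens (2025) solve it for three observed variables and in part for four. Dai, Albrecht, Spirtes, and Zhang (2026) characterize equivalence for linear nongaussian models. Our lemma 1 adapts Evans's projection. Our lemma 3 is a dynamic form of the rule that an edge is redundant when its head can recompute its tail (Henson, Lal, & Pusey, 2014; Evans, 2016). The new point is that, for stationary processes, these reductions are complete.

Entropy inequalities for hidden common causes, and the test by a shared random bit, appear in Fritz (2012), Chaves et al. (2014), and Steudel and Ay (2015). Our proof uses an inequality of the type introduced by Han (1978). It is close in spirit to the dependence balance of Hekstra and Willems (1989). The parity construction in appendix E uses standard additive secret sharing.

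## 3 Preliminary

**3.1 Generative Models.** Let $G$ be a finite directed graph on $V=O\cup L$, with observed nodes $O=\{1,\dots,m\}$ and hidden nodes $L$. Cycles are allowed. Graphs that we compare have the same $O$, and primes mark objects belonging to a second graph $G'$.

We write $X_{v,t}$ for the value of node $v$ at time $t$, and $X_A^t$ for the values of the nodes in $A$ at times $1,\dots,t$. Without a node index, $X$ refers to the observed nodes. Entropies are in bits.

**Definition 1.** *A system on $G$ is a collection of measurable rules*
$$X_{v,t}=f_{v,t}\big(X_{\mathcal{PA}(v)}^{t-1},\,U_v^t\big),\qquad v\in V,\ t\ge1, \tag{3.1}$$
*where $\mathcal{PA}(v)$ is the parent set of $v$ and the $U_{v,t}$ are independent and uniform on $[0,1]$. Observed alphabets are arbitrary finite sets, and hidden alphabets are standard Borel spaces. The set of laws of $X^n$ obtained in this way is $\mathcal M_n(G)$.*

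**Remark 1.** With finite alphabets, systems are exactly the generative models
$$\prod_{v\in V}\prod_{t\le n}P\big(x_{v,t}\mid x_v^{t-1},x_{\mathcal{PA}(v)}^{t-1}\big)$$
that underlie directed information graphs. A node can recompute its own past, so it can sample these kernels. Conversely, a trajectory of equation 3.1 has probability $\prod_v q_{v,n}$, where $q_{v,t}$ is the probability that $U_v$ produces $x_v^t$ from the inputs $x_{\mathcal{PA}(v)}^{t-1}$. The ratios $q_{v,t}/q_{v,t-1}$ are the kernels. This is the argument of Kuhn (1953).

Positivity is not required in definition 1. For finite alphabets and a fixed horizon, it can be restored by an arbitrarily small change of the kernels.

**3.2 Stationary Laws.** Write the observed output of a system at time $n$ as $\Phi_n(U_1,\dots,U_n)$, and extend the noise to all integer times.

**Definition 2.** *A system is stable if $\Phi_n(U_{-n+1},\dots,U_0)$ converges in probability to a limit $\Phi(\dots,U_{-1},U_0)$. Its stationary process is $\bar X_t=\Phi(\dots,U_{t-1},U_t)$. The set of laws of these processes is $\mathcal M_\infty(G)$.*

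By shift invariance of the noise, a stable system satisfies
$$\mathbb P(X_t\ne\bar X_t)\to0. \tag{3.2}$$

Call a generative model *regular* if all its alphabets are finite and its kernels are positive, time invariant, and of finite Markov order $p$. A regular model has a stable realization, by coupling from the past (Propp & Wilson, 1996). Sample each kernel so that a sufficiently small $U_{v,t}$ produces a fixed symbol. Any $p$ consecutive times at which this happens at all nodes erase the starting condition.

**Definition 3.** *Graphs $G$ and $G'$ are equivalent if $\mathcal M_\infty(G)=\mathcal M_\infty(G')$. The graph $G'$ simulates $G$ if there is a $c\ge0$ such that, for every $n$, each law in $\mathcal M_n(G)$ belongs to $\mathcal M_{n+c}(G')$ after being preceded by $c$ constant symbols.*

## 4 Minimal Latent Profiles

For $u\in V$ and $j\in O\setminus\{u\}$, let $\delta(u,j)$ be the least length of a directed path from $u$ to $j$ whose internal nodes are hidden. It is infinite if there is no such path. Put $S(h)=\{j\in O:\delta(h,j)<\infty\}$ for hidden $h$, and $S(i)=\{i\}$ for observed $i$.

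**Definition 4.** *The delay matrix $D$ has entries $d(i,j)=\delta(i,j)$ for distinct observed nodes, and $d(j,j)=1$. An arrow $i\to j$ is a pair $i\neq j$ with $d(i,j)<\infty$. The confounded sets are the maximal sets among the $S(v)$, $v\in V$, and their family is $\mathcal K$. The profile of $G$ is $(D,\mathcal K)$.*

Every choice of delays, together with any antichain of sets covering $O$, is the profile of some graph. Use one hidden root for each nonsingleton set, and a separate chain of $d(i,j)-1$ hidden nodes for each arrow.

An *event* is a pair $(i,s)\in O\times\mathbb Z$. The event $(j,t)$ *sees* $(i,s)$ if $t-s\ge d(i,j)$. Let $\Pi(j,t)$ be the set of events that $(j,t)$ sees. For a process started at time 1, only events at positive times are included.

A *$D$-path* is a sequence of events $e_0,\dots,e_r$, $r\ge1$, in which each event sees its predecessor. Node $i$ is *foreign* to $j$ if some confounded set contains $i$ but not $j$. A *$D$-route* is a $D$-path whose first node is foreign to its last node. A route can carry randomness that its last node does not share.

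**Definition 5.** *An arrow $i\to j$ is essential if there is a $D$-route $e_0,\dots,e_r$ such that $e_{r-1}$ is at node $i$, $e_r$ is at node $j$, and $e_r$ sees none of $e_0,\dots,e_{r-2}$. Let $D^\circ$ be $D$ with the delays of the inessential arrows set to $\infty$. The minimal profile of $G$ is $(D^\circ,\mathcal K)$.*

In particular, every arrow from a foreign node is essential.

**Example 1.** Take edges $1\to2\to3$, an arrow $1\to3$ of delay $\ell$, and a hidden parent of nodes 2 and 3. Then $\mathcal K=\{\{1\},\{2,3\}\}$, and both arrows from node 1 are essential. The arrow $2\to3$ is essential exactly when $\ell>2$. If $\ell\le2$, node 3 receives the input of node 2 in time to recompute its output.

**4.1 Some Properties of Profiles.** Assign each $v\in V$ to one confounded set containing $S(v)$. Let $\Lambda_F$ collect the noise sequences of the nodes assigned to $F$. These collections are independent. Write $\Lambda_{(j)}=(\Lambda_F:F\ni j)$.

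**Lemma 1.** *In every system on $G$, the variable $X_{j,t}$ is a function of $X_{\Pi(j,t)}$, of $U_j^t$, and of the variables $U_h^{t-\delta(h,j)}$ for hidden $h$ with $\delta(h,j)<t$. Hence it is a function of $X_{\Pi(j,t)}$ and $\Lambda_{(j)}^t$.*

**Proof.** See appendix A.

A second delay matrix $D'$ *intercepts* a $D$-path $e_0,\dots,e_r$ if, under $D'$, the event $e_r$ sees at least one of $e_0,\dots,e_{r-1}$. For fixed $\mathcal K$, write $D\preceq D'$ if $D'$ intercepts every $D$-route.

**Lemma 2.** *Fix $\mathcal K$. Then $D\preceq D^\circ$ and $D^\circ\preceq D$. If $D\preceq D'$ and $D'\preceq D$, then $D^\circ=D'^\circ$.*

**Proof.** See appendix B.

Given $G$, $G'$, and $F\in\mathcal K$, let $R(F)$ consist of $F$ and the last nodes of all $D$-paths that start in $F$ and are not intercepted by $D'$.

**Lemma 3.** *Suppose that*
$$\text{for every }F\in\mathcal K,\text{ some member of }\mathcal K'\text{ contains }R(F). \tag{4.1}$$
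*Then $G'$ simulates $G$, and $\mathcal M_\infty(G)\subseteq\mathcal M_\infty(G')$.*

**Proof.** See appendix C.

When $\mathcal K=\mathcal K'$, condition 4.1 says that $R(F)=F$ for all $F$. This is the same as $D\preceq D'$.

**4.2 Reduction Algorithm.** Breadth-first search gives the profile of a graph. Algorithm 1 then gives its minimal profile in $O(m^4)$ operations, once the foreign pairs are listed. An empty maximum is $-\infty$. Correctness is proved in appendix B.

```
Algorithm 1: Reduce(D, K)
D° ← D
for each observed node j do
    for each i:  λ(i) ← d(i,j) − 1 if i is foreign to j, and −∞ otherwise
    repeat m times
        for each i:  μ(i) ← max{ λ(k) − d(k,i) : k → i is an arrow of D }
        for each i:  λ(i) ← max{ λ(i), min{ μ(i), d(i,j) − 1 } }
    for each arrow i → j do
        if i is not foreign to j and μ(i) < d(i,j) then d°(i,j) ← ∞
return (D°, K)
```

## 5 A Directed Information Inequality for Latent Graphs

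For a profile $(D,\mathcal K)$ and any law of $X^n$, define
$$\alpha_j^n=\sum_{t=1}^nH\big(X_{j,t}\mid X_{\Pi(j,t)}\big),\qquad 
\beta_F^n=\sum_{t=1}^nH\big(X_{F,t}\mid X^{t-1},X_{O\setminus F,t}\big),$$
$$\Delta_j^n=\alpha_j^n-\sum_{F\in\mathcal K:\,F\ni j}\beta_F^n .$$
The first quantity is the information that $j$ produces beyond what it sees. The second is the information that first appears inside $F$ and nowhere else at the same time.

For a stationary law, the summands decrease with $t$. Thus these quantities, divided by $n$, converge to rates $\alpha_j$, $\beta_F$, and $\Delta_j$. The rates $\alpha_j$ and $\beta_F$ equal the corresponding summands with the conditioning extended to the infinite past.

**Lemma 4.** *Let $X^n$ and $\tilde X^n$ be jointly distributed, with the same joint observed alphabet $\mathcal X$. Put $p=\frac1n\sum_t\mathbb P(X_t\ne\tilde X_t)$, and let $h_2$ be the binary entropy function. Then*
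$$\big|\Delta_j^n(X)-\Delta_j^n(\tilde X)\big|\le n\,(1+|\mathcal K|)\big(h_2(p)+p\log|\mathcal X|\big).$$

**Proof.** See appendix D.

**Theorem 1.** *Let $G$ have profile $(D,\mathcal K)$, and let $j\in O$. Every law in $\mathcal M_n(G)$ satisfies $\Delta_j^n\le0$. Every law in $\mathcal M_\infty(G)$ satisfies*
$$H\big(X_{j,t}\mid X_{\Pi(j,t)}\big)\ \le\sum_{F\in\mathcal K:\,F\ni j}H\big(X_{F,t}\mid (X_s)_{s<t},\,X_{O\setminus F,t}\big). \tag{5.1}$$

**Proof.** See appendix D.

**Remark 2.** If $\{j\}\in\mathcal K$, inequality 5.1 says that $X_{j,t}$ is independent of the past and of the other present values, given what it sees. Without hidden nodes, this is strict causality together with zero directed information from the nonparents.

The next lemma supplies the converse. It uses $\Delta'_j$, the rate computed with the profile of $G'$.

**Lemma 5.** *Suppose that either*

1. *some $F\in\mathcal K$ is contained in no member of $\mathcal K'$, or*
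2. *$\mathcal K=\mathcal K'$, and some $D$-route is not intercepted by $D'$.*

*Then the stationary law of some regular model on $G$ has $\Delta_j'\ge1/2$ for some $j$.*

**Proof.** See appendix E.

## 6 Equivalence of Latent Graphs

**Theorem 2.** *For any two graphs $G$ and $G'$ with the same observed nodes, the following are equivalent:*

1. *$\mathcal M_\infty(G)=\mathcal M_\infty(G')$.*
2. *Each graph simulates the other.*
3. *The stationary laws of each graph satisfy the $m$ inequalities 5.1 of the other.*
4. *The graphs have the same minimal profile.*

*In particular, equivalence is decidable in polynomial time.*

**Proof.** Assume statement 4, and let $G^\circ$ be a graph whose profile is the common minimal profile. By lemmas 2 and 3, each of $G$ and $G'$ is equivalent to $G^\circ$, simulates it, and is simulated by it. Simulations compose, so statements 1 and 2 follow.

Statement 1 implies statement 3 by theorem 1. Now assume statement 2. Constant initial symbols do not change the sums defining $\Delta'^n_j$. Hence theorem 1 gives $\Delta_j'^n\le0$ on $\mathcal M_n(G)$. Equation 3.2 and lemma 4 give $\Delta'_j\le0$ on $\mathcal M_\infty(G)$. The same holds with the graphs exchanged, so statement 3 follows.

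Finally, assume statement 3. By the first case of lemma 5, every member of $\mathcal K$ lies in a member of $\mathcal K'$, and conversely. Both families are antichains, so they are equal. The second case gives $D\preceq D'$ and $D'\preceq D$. Lemma 2 now gives statement 4. ∎

The separation of inequivalent graphs is robust. It holds for positive finite-state models, and it persists when the competitor may make errors at a small constant rate.

**Theorem 3.** *Let $G$ and $G'$ be inequivalent. After possibly exchanging them, there are a regular model on $G$, with stationary observed process $\bar X$, and a number $\eta>0$ with the following property. For all large $n$, every $\tilde X^n$ on the same alphabets with law in $\mathcal M_n(G')$ satisfies, under every coupling,*
$$\frac1n\sum_{t=1}^n\mathbb P(\bar X_t\ne\tilde X_t)\ge\eta .$$

**Proof.** The minimal profiles differ, so lemma 5 applies in one direction, as in the preceding proof. For large $n$ it gives $\Delta_j'^n(\bar X)\ge n/4$. Theorem 1 gives $\Delta_j'^n(\tilde X)\le0$. Lemma 4 then bounds the error rate away from zero. ∎

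The criterion is especially simple when the hidden nodes are pure confounders.

**Corollary 1.** *Suppose that in each of two graphs every hidden node is a root with only observed children. The graphs are equivalent if and only if they have the same confounded sets and the same essential edges. An edge $i\to j$ is essential exactly when some node foreign to $j$ has a directed path to $i$, possibly of length zero, on which no node before $i$ is $j$ or a parent of $j$.*

**Proof.** All finite delays equal one. Thus an event at $j$ sees an earlier event exactly when that event is at $j$ or at a parent of $j$. Apply definition 5 and theorem 2. ∎

**Example 2.** There are 64 ways to place edges among three observed nodes. If one hidden root feeds all three nodes, the 64 graphs are equivalent. If instead each pair has its own hidden root, every node is foreign to every other, and no two of the 64 graphs are equivalent. Every pair is confounded in both cases, so a mixed graph with bidirected edges does not record the difference.

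## 7 Latent Polytrees and the Initial Transient

**7.1 Stationary Polytrees.** Call two observed nodes *linked* if a chain of overlapping confounded sets joins them.

**Lemma 6.** *In a polytree, no arrow joins two linked nodes. Consequently, every arrow is essential.*

**Proof.** Distinct linked nodes $i$ and $j$ are joined by a walk in which every edge at an observed node points into that node. The unique path from $i$ to $j$ uses only edges of this walk, so its first edge points into $i$. An arrow $i\to j$ would give a path whose first edge points out of $i$. Thus the tail of every arrow is foreign to its head. ∎

Two polytrees are therefore equivalent exactly when their profiles agree. We can also determine which polytrees explain all the stationary laws of a given network.

**Theorem 4.** *Let $G$ be arbitrary and let $G'$ be a polytree. Then $\mathcal M_\infty(G)\subseteq\mathcal M_\infty(G')$ if and only if condition 4.1 holds.*

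**Proof.** See appendix F.

**Example 3.** Consider rooted trees whose leaves are the observed nodes and whose other nodes are hidden. All have no arrows and have $\mathcal K=\{O\}$. They are all equivalent to the star. Without restrictions on the hidden processes, stationary laws cannot distinguish one hidden hierarchy from another.

**7.2 What the Transient Adds.** The hierarchy in example 3 appears when the system is observed from its start. The *arrival vector* of a hidden node $h$ is $a_h=(\delta(h,j))_{j\in O}$. Among the arrival vectors with at least two finite entries, let $\mathcal A$ be the set of coordinatewise minimal ones.

Call a graph *shortcut-free* if
$$a(j)<a(i)+d(i,j)$$
whenever $a\in\mathcal A$, $i\neq j$, and $a(i)$ and $a(j)$ are finite. Polytrees are shortcut-free by lemma 6. So are the graphs of corollary 1.

**Theorem 5.** *If $D=D'$ and $\mathcal A=\mathcal A'$, then $\mathcal M_n(G)=\mathcal M_n(G')$ for every $n$. The converse holds if both graphs are shortcut-free. It also holds if $G$ is a polytree and $G'$ is arbitrary.*

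**Proof.** See appendix G.

For a polytree, then, the transient adds exactly the minimal arrival vectors. The discrepancy of Etesami et al. (2016) draws on these arrival times.

**Remark 3.** The converse needs some restriction. Take two observed nodes whose only arrow is the edge $1\to2$. The choices $\mathcal A=\{(1,2)\}$ and $\mathcal A=\{(2,2)\}$ give the same laws. To imitate the first by the second, node 1 generates $X_1^2$ privately. At time 3 both nodes know $X_1^2$. They use the later source to draw the shared noise, and the noise of node 1, from their conditional law given $X_1^2$.

## 8 Conclusion

The stationary model of a latent directed information graph determines its minimal profile, and is determined by it. The profile is computable in polynomial time, and one inequality per observed node separates any two different classes.

These results concern whole models. A particular law may belong to several inequivalent models, so learning from one law still needs a faithfulness or parsimony condition. Two problems remain open here: containment between arbitrary graphs with different confounded sets, and exact finite-horizon equivalence of graphs with shortcuts.

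## Appendix A: Proof of Lemma 1

In the rule for $X_{j,t}$, replace each hidden variable by its own rule, and repeat. Each step goes back along one edge and by at least one time unit, so the procedure ends.

Apart from $U_j^t$, every remaining variable is reached along a walk with hidden internal nodes. An observed variable $X_{i,s}$ therefore has $s\le t-d(i,j)$, and a noise variable $U_{h,s}$ has $s\le t-\delta(h,j)$. If the noise of $v$ occurs, then $j\in S(v)$. Hence $v$ is assigned to a confounded set containing $j$. ∎

## Appendix B: Proof of Lemma 2 and Correctness of Algorithm 1

Every $D^\circ$-path is a $D$-path, so $D$ intercepts it at its last step. Thus $D^\circ\preceq D$.

Now let $e_0,\dots,e_r$ be a $D$-route, and let $e_k$ be its first event seen by $e_r$. If $e_k$ and $e_r$ are at the same node, $e_r$ also sees $e_k$ under $D^\circ$. Otherwise the route $e_0,\dots,e_k,e_r$ shows that the arrow between their nodes is essential, with the same conclusion. Thus $D\preceq D^\circ$.

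Next assume $D\preceq D'$ and $D'\preceq D$, and fix $j$.

*Claim.* Let $e_0,\dots,e_r$ be a $D$-path in which $e_0$ is the only event at a node foreign to $j$. Then some subsequence from $e_0$ to $e_r$ is a $D'$-path. The same holds with $D$ and $D'$ exchanged.

To prove the claim, choose $F\in\mathcal K$ containing the node of $e_0$ but not $j$. No later node of the path lies in $F$, since it would then be foreign to $j$. Every initial segment $e_0,\dots,e_k$ with $k\ge1$ is therefore a route. It is intercepted, so under $D'$ the event $e_k$ sees an earlier event of the path. Following such steps backward from $e_r$ leads to $e_0$.

Let $i\to j$ be essential for $D$, and take a route as in definition 5. Modify it in three ways.

1. Move its last event back in time until the last step takes exactly $d(i,j)$ time units. This only shrinks the set of events that it sees.
2. Delete an initial segment, so that only the first event is at a node foreign to $j$.
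3. Pass to a minimal subsequence with the same endpoints that is still a $D$-path. The penultimate event is kept, because the last event sees no other.

Call the result $e_0,\dots,e_r$. By the claim, it contains a $D'$-path with the same endpoints, which in turn contains such a $D$-path. By minimality, the whole sequence is a $D'$-path. In particular, $d'(i,j)\le d(i,j)$.

Suppose $e_r$ saw some $e_k$ with $k<r-1$ under $D'$. Then $e_0,\dots,e_k,e_r$ would be a shorter $D'$-path, and the claim would give a shorter $D$-path. This is impossible, so $i\to j$ is essential for $D'$. By symmetry, the essential arrows and their delays agree.

*Algorithm 1.* Fix $j$. Call an event *unknown* if it ends a $D$-path, or a one-event sequence, that starts at a node foreign to $j$ and contains no event seen by $(j,0)$. Shifting such a sequence forward in time preserves these properties.

The sequence may be taken to have distinct nodes. Indeed, if a node is repeated, its later event sees everything that its earlier event sees, so the loop can be deleted.

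Each round of the algorithm extends these sequences by one arrow. After $m-1$ rounds, therefore, $(i,-\ell)$ is unknown exactly when $\ell\le\lambda(i)$. By definition 5, an arrow $i\to j$ from a nonforeign node is essential exactly when $(i,-d(i,j))$ sees an unknown event. That event cannot be at $i$, because $(j,0)$ would see it. So the condition is $\mu(i)\ge d(i,j)$, as computed in round $m$. ∎

## Appendix C: Proof of Lemma 3

Fix a system on $G$, and put $c=|V'|$. For each $F\in\mathcal K$, choose $v_F\in V'$ with $R(F)\subseteq S'(v_F)$. At time $s$, the node $v_F$ generates $\Lambda_{F,s}$ from its own noise, using independent parts of that noise for different $F$. Let $X$ be the output of the original system driven by these variables.

Let each hidden node of $G'$ output its noise and everything it has received. Observed nodes output a fixed symbol through time $c$. At time $t+c$, node $j$ then knows:

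- $\Lambda_F^t$, for every $F$ with $j\in R(F)$;
- $X'_{i,s+c}$, for every $(i,s)\in\Pi'(j,t)$.

We show by induction on $t$ that it can output $X'_{j,t+c}=X_{j,t}$. Let $Z$ consist of $(j,t)$ and all events at positive times that have a $D$-path to $(j,t)$ not intercepted by $D'$.

Take $(i,s)\in Z$. Every $F\ni i$ has $j\in R(F)$, so node $j$ knows $\Lambda_{(i)}^s$. Every event in $\Pi(i,s)$ belongs either to $Z$ or to $\Pi'(j,t)$, and the values of the latter are known by induction. By lemma 1, node $j$ can evaluate the events of $Z$ in order of time. The last is $X_{j,t}$. Thus $G'$ simulates $G$.

The new output after $n+c$ steps is $\Phi_n$ applied to the noise generated in the first $n$ steps. If the run ends at time 0, these steps occur at times $-c-n+1,\dots,-c$. Hence the new system is stable whenever the original is. Its stationary process is the original one delayed by $c$, which has the same law. ∎

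## Appendix D: Proofs of Lemma 4 and Theorem 1

Both $\alpha_j^n$ and $\beta_F^n$ have the form $\sum_tH(X_{A_t}\mid X_{C_t})$, for sets of events with $A_t\cup C_t\subseteq C_{t+1}$. For any random variable $W$, the chain rule gives
$$\sum_{t\le n}I(X_{A_t};W\mid X_{C_t})\le I(X^n;W). \tag{D.1}$$

**Proof of Lemma 4.** Identify each alphabet with a cyclic group, and put $E=\tilde X^n-X^n$. By inequality D.1, conditioning every summand on $E$ lowers such a sum by an amount between 0 and $H(E)$. Given $E$, the two arrays determine each other coordinate by coordinate, so their conditioned sums agree. The original sums therefore differ by at most $H(E)$. Subadditivity and concavity of entropy give
$$H(E)\le n\big(h_2(p)+p\log|\mathcal X|\big). \tag{D.2}$$
There are at most $1+|\mathcal K|$ sums in $\Delta_j^n$. ∎

**Proof of Theorem 1.** Let $Y$ be a finite-valued function of independent variables $W_1,\dots,W_q$, and let $W_{-k}$ omit $W_k$. For every index set $J$,
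$$I(Y;W_J)\le\sum_{k\in J}H(Y\mid W_{-k}). \tag{D.3}$$
Indeed, expand the left side by the chain rule. By independence, the term for $W_k$ is at most $I(Y;W_k\mid W_{-k})=H(Y\mid W_{-k})$.

By lemma 1, $X_{j,t}$ is determined by $X_{\Pi(j,t)}$ and $\Lambda_{(j)}$. Inequalities D.1 and D.3 give
$$\alpha_j^n=\sum_tI\big(X_{j,t};\Lambda_{(j)}\mid X_{\Pi(j,t)}\big)\le I(X^n;\Lambda_{(j)})\le\sum_{F\ni j}H(X^n\mid\Lambda_{-F}).$$
Again by lemma 1, $X_{O\setminus F,t}$ is determined by $X^{t-1}$ and $\Lambda_{-F}$. Therefore
$$H(X^n\mid\Lambda_{-F})=\sum_tH\big(X_{F,t}\mid X^{t-1},X_{O\setminus F,t},\Lambda_{-F}\big)\le\beta_F^n .$$
This proves $\Delta_j^n\le0$. For a stable system, equation 3.2 and lemma 4 give $\Delta_j^n(\bar X)\le o(n)$. Dividing by $n$ yields inequality 5.1. ∎

## Appendix E: Proof of Lemma 5

We first construct systems with $\Delta_j'\ge1$ and then make them regular. Each node's symbol is a tuple of bits, called components. A node with no components is constant. We use two devices.

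*Shared streams.* For $F\in\mathcal K$ with $|F|\ge2$, take a hidden node $h$ with $S(h)=F$. It emits a fresh fair bit at each time. Separate components copy this bit along hidden paths to the members of $F$. By reading at suitable bounded lags, all members have access at time $t$ to the bit emitted at time $t-|V|$. For a singleton $F$, its member draws the bit itself.

*Relays.* Let $e_k=(i_k,t_k)$, $0\le k\le r$, be a $D$-path with $t_0=0$ and $i_r=j$. Suppose $i_0$ outputs $Y_t$ at each time $t$. Give $i_k$ a component equal to $Y_{t-t_k}$ at time $t$. It can copy this from $i_{k-1}$ along a hidden path, since $t_k-t_{k-1}\ge d(i_{k-1},i_k)$.

Suppose $D'$ does not intercept the path. Then, under $D'$, the event $(j,t_r)$ sees node $i_k$ only at times before $t_k$. Hence:

> (E.1) The output $X_{j,t_r}$ contains $Y_0$, while the relay components that it sees under $D'$ involve only $Y_s$ with $s<0$.

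**Case 1.** Let all members of $F$ output the same shared stream, and let the other observed nodes be constant. Take $j\in F$. Then $\alpha'_j=1$. Every $F'\in\mathcal K'$ omits a member of $F$, whose present value determines all present values. So $\beta_{F'}=0$, and $\Delta_j'=1$.

**Case 2.** Take a route from node $w$ to node $j$ that is not intercepted, and write it as above. Let $F_1,\dots,F_q$ be all the confounded sets containing $w$. Order them so that exactly the first $b$ contain $j$. Since $w$ is foreign to $j$, we have $b<q$.

Give these sets independent shared streams $B_{1,t},\dots,B_{q,t}$, and put $T=t_r+1$. The observed components are as follows.

- Node $w$ outputs $Y_t=B_{1,t}\oplus\dots\oplus B_{q,t}$ at time $t$.
- The stream $Y$ is relayed along the route.
- For each $l$, every member of $F_l$ outputs $B_{l,t-T}$ at time $t$.

The observed past before time $t$ contains $Y_s$ for all $s<t$. Given this past, $X_t$ is determined by $Y_t$ and $B_{1,t-T},\dots,B_{q,t-T}$. Node $w$ outputs all of these at time $t$. Thus $\beta_F=0$ whenever $w\notin F$.

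Now let $F=F_l$. Since $\mathcal K$ is an antichain, every other $F_k$ has a member outside $F$, and that member outputs $B_{k,t-T}$. These bits and $Y_{t-T}$ determine $B_{l,t-T}$. Only $Y_t$ remains, so $\beta_{F_l}\le1$. Consequently,
$$\sum_{F\ni j}\beta_F\le b .$$

On the other hand, $X_{j,t_r}$ contains $Y_0,B_{1,-1},\dots,B_{b,-1}$. By statement E.1, everything it sees under $D'$ is determined by $(Y_s)_{s<0}$ and $(B_{l,s})_{l\le q,\,s<-1}$. Given these variables, the bits $B_{1,-1},\dots,B_{q,-1}$ are uniform subject to their parity, and $Y_0$ is independent of them. Since $b<q$, the $b+1$ listed bits are independent and fair. Hence $\alpha_j'\ge b+1$, and $\Delta_j'\ge1$.

**Regularity.** In both systems, each component is a fresh bit, or a copy or parity of earlier components at bounded lags. No component depends on itself through such steps. So each output depends on a bounded window of noise, and the systems are stable.

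At each node and time, independently replace the symbol by a uniform one with probability $\varepsilon$. The resulting model is regular. Its observed output at a given time differs from the original only if one of boundedly many replacements occurs. This has probability $O(\varepsilon)$. By lemma 4, $\Delta'_j\ge1/2$ for small $\varepsilon$. ∎

## Appendix F: Proof of Theorem 4

Sufficiency is lemma 3. Assume $\mathcal M_\infty(G)\subseteq\mathcal M_\infty(G')$, and fix $F\in\mathcal K$. By lemma 5 and theorem 1, $F$ lies in a member of $\mathcal K'$.

Consider a $D$-path from node $w$ to node $j$ that is not intercepted. Let $w$ output private fair bits and relay them along the path. Statement E.1 gives $\alpha_j'\ge1$, while $\beta_{F'}=0$ whenever $w\notin F'$. By theorem 1, some member of $\mathcal K'$ contains both $w$ and $j$. No final segment of the path is intercepted either. So all its nodes are linked in $G'$.

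For each $j\in R(F)\setminus F$, choose one such path from $F$ to $j$. Let $A$ consist of $F$ and the nodes on these paths. Then $R(F)\subseteq A$, and all nodes of $A$ are linked in $G'$. By lemma 6, $G'$ has no arrow between them.

On $G$, let the members of $F$ output one shared stream $Y$, and relay it along the chosen paths. In the stationary process $\bar X$, every node of $A$ outputs delayed copies of $Y$, and all other observed nodes are constant. Take a stable system on $G'$ with this stationary law. Write $X^n$ for its output from time 1, and put $E=X^n-\bar X^n$. Equation 3.2 and inequality D.2 give $H(E)=o(n)$.

Suppose no member of $\mathcal K'$ contains $A$. For $F'\in\mathcal K'$, choose $k\in A\setminus F'$. In $G'$, node $k$ sees only itself and nodes outside $A$, and $E$ determines the values of the latter. By lemma 1, $E$ and $\Lambda'_{-F'}$ determine $X_k^n$, and hence $\bar X_k^n$. This determines $\bar X^n$ except for boundedly many bits at the two ends. Therefore
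$$H(X^n\mid\Lambda'_{-F'})\le H(E)+O(1)=o(n).$$
Inequality D.3, summed over all $F'$, gives $H(X^n)=o(n)$. But $H(X^n)\ge H(\bar X^n)-H(E)\ge n-o(n)$. This contradiction proves condition 4.1. ∎

## Appendix G: Proof of Theorem 5

Suppose $D=D'$ and $\mathcal A=\mathcal A'$, and fix a system on $G$. For each hidden $h$ with $|S(h)|\ge2$, choose a hidden node $h'$ of $G'$ with $a_{h'}\le a_h$. At time 1, let $h'$ generate the whole sequence $U_h$. Each observed node $j$ generates $U_j$ and all $U_h$ with $S(h)=\{j\}$. Hidden nodes forward everything they know.

By lemma 1, $X_{j,t}$ needs $U_h$ only if $t>\delta(h,j)$, and by then it has arrived. The values $X_{\Pi(j,t)}$ are available because $D=D'$. Thus $\mathcal M_n(G)\subseteq\mathcal M_n(G')$, and symmetry gives equality.

Conversely, suppose the models agree for every $n$. For an arrow $i\to j$ of $G$, consider the law in which $X_{i,1}=X_{j,1+d(i,j)}$ is a fair bit and all other observed values are constant. The graph $G$ generates it. Suppose $d'(i,j)>d(i,j)$. In a realization on $G'$, the first variable is a function of $U_i$. By lemma 1, the second is a function of $U_j$ and the hidden noise. They would be independent, which is false. Hence $d'(i,j)\le d(i,j)$, and by symmetry $D=D'$.

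Assume now that both graphs are shortcut-free. Take $a\in\mathcal A$, and let $S$ be the set of its finite coordinates. The graph $G$ generates the law in which the variables $X_{j,1+a(j)}$, $j\in S$, all equal one fair bit $B$, and all other observed values are constant. None of these events sees another.

Realize this law on $G'$. For each $j\in S$, lemma 1 shows that $B$ is almost surely a function of $U_j$ and of the $U_{h'}$ with $\delta'(h',j)\le a(j)$. By inequality D.3, some node $v$ has $H(B\mid U_{-v})>0$. Its noise must occur in each of these lists. Since $|S|\ge2$, the node $v$ is hidden, and $a_v\le a$.

Thus each member of $\mathcal A$ lies above a member of $\mathcal A'$, and conversely by symmetry. Both sets are antichains, so $\mathcal A=\mathcal A'$.

Finally, let $G$ be a polytree and $G'$ arbitrary. We have shown that $D=D'$. The graphs simulate each other with $c=0$, so theorem 2 gives $\mathcal K=\mathcal K'$. By lemma 6, no arrow of either graph joins two members of a confounded set. Both graphs are therefore shortcut-free, and the preceding case applies. ∎

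## References

Ansanelli, M. M., Wolfe, E., & Spekkens, R. W. (2025). *The observational partial order of causal structures with latent variables.* arXiv:2502.07891.

Chaves, R., Luft, L., Maciel, T. O., Gross, D., Janzing, D., & Schölkopf, B. (2014). Inferring latent structures via information inequalities. In *Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence.*

Dai, H., Albrecht, I., Spirtes, P., & Zhang, K. (2026). *Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning.* arXiv:2603.04780.

Eichler, M. (2007). Granger causality and path diagrams for multivariate time series. *Journal of Econometrics, 137*(2), 334–353.

Etesami, J., Kiyavash, N., & Coleman, T. (2016). Learning minimal latent directed information polytrees. *Neural Computation, 28*, 1723–1768.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics, 43*(3), 625–648.

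Fritz, T. (2012). Beyond Bell's theorem: Correlation scenarios. *New Journal of Physics, 14*, 103001.

Gerhardus, A. (2024). Characterization of causal ancestral graphs for time series with latent confounders. *Annals of Statistics, 52*(1), 103–130.

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control, 36*(2), 133–156.

Hekstra, A. P., & Willems, F. M. J. (1989). Dependence balance bounds for single-output two-way channels. *IEEE Transactions on Information Theory, 35*(1), 44–53.

Henson, J., Lal, R., & Pusey, M. F. (2014). Theory-independent limits on correlations from generalized Bayesian networks. *New Journal of Physics, 16*, 113043.

Kempf, S., Kilbertus, N., & Manten, G. (2026). *Markov-equivalent conditional independence graphs on path spaces.* arXiv:2611.20877.

Kuhn, H. W. (1953). Extensive games and the problem of information. In *Contributions to the theory of games* (Vol. 2, pp. 193–216). Princeton, NJ: Princeton University Press.

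Mogensen, S. W. (2023). *Weak equivalence of local independence graphs.* arXiv:2302.12541.

Mogensen, S. W., & Hansen, N. R. (2020). Markov equivalence of marginalized local independence graphs. *Annals of Statistics, 48*(1), 539–559.

Propp, J. G., & Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms, 9*, 223–252.

Quinn, C. J., Kiyavash, N., & Coleman, T. P. (2015). Directed information graphs. *IEEE Transactions on Information Theory, 61*(12), 6887–6909.

Salehkaleybar, S., Etesami, J., Kiyavash, N., & Zhang, K. (2018). Learning vector autoregressive models with latent processes. In *Proceedings of the 32nd AAAI Conference on Artificial Intelligence.*

Steudel, B., & Ay, N. (2015). Information-theoretic inference of common ancestors. *Entropy, 17*(4), 2304–2327.
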